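# The Greedy Algorithm for k-Set Cover: A Tight Bound in the Number of Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *k-set-cover* (or maximum coverage) problem, $k$ sets are to be chosen from a given family so as to cover elements of the largest possible total weight. As a function of $k$ alone, the worst-case ratio of the greedy algorithm is known to be $1-(1-1/k)^k$. We improve this guarantee for every instance with $n<k^2$ elements, whatever the sets and the non-negative weights. For $k\le n\le k^2$ the ratio is at least $R(n/k)$, where $R$ is an explicit piecewise linear-fractional function. This bound is within $2/k$ of the true worst case, and it is exact for infinitely many pairs $(n,k)$ at every rational value of $n/k\ge1$. The same method shows that the greedy algorithm has ratio at least $0.64>1-1/e$ for covering points with pseudo-disks. For $k$ freely placed, identical, axes-parallel rectangles, we show that its worst-case ratio lies between $0.6535$ and $175/256+o(1)$ as $k\to\infty$.

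**Keywords:** greedy algorithm, maximum coverage, potential function, pseudo-disks, rectangle cover.

## 1 Introduction

An instance of the *k-set-cover* problem consists of a set $\mathcal U$ of $n$ elements with weights $w(u)\ge0$, a family $\mathcal F$ of subsets of $\mathcal U$, and an integer $k\ge1$. The weight of a subfamily is the total weight of its union. We seek a subfamily $\mathcal A=\{A_1,\dots,A_k\}$ of maximum weight. In facilities location, for example, the elements are towns weighted by population, and each set lists the towns that one facility could serve.

The *greedy algorithm* builds $\mathcal G=\{G_1,\dots,G_k\}$ one set at a time, always taking a set whose uncovered part is heaviest. Dasgupta, Janardan and Sherwani [DJS93] proved that
$$\frac{w(\mathcal G)}{w(\mathcal A)}\ge\max\left\{\frac3{k+2},\ \frac12+\frac1{4k-2}\right\},$$
and gave instances with ratio $1-(1-1/k)^k$. The latter value is in fact a guarantee [CFN77, NWF78, HP98]. Moreover, no polynomial-time algorithm achieves a constant above $1-1/e$ unless P = NP [Fei98].

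A better bound for the greedy algorithm must therefore depend on more than $k$. The closest earlier work is that of Badanidiyuru, Kleinberg and Lee [BKL12]. They obtain $1-(1-1/r)^r$ for instances of *covering multiplicity* $r$. In such instances, the part of an optimal solution that lies in any one greedy set is covered by $r$ optimal sets. This holds if all sets have at most $r$ elements, and it holds with $r=2$ for halfplanes. Filmus, Schwartz and Smal [FSS24] study approximability in terms of a different parameter, the ratio of $k$ to the number of *sets*.

The tight example of [DJS93] has about $k^2$ elements. How well does the greedy algorithm do when there are fewer? For $n\ge k$, let $\rho(n,k)$ be the infimum of $w(\mathcal G)/w(\mathcal A)$ over all instances with at most $n$ elements and $w(\mathcal A)>0$, and over all ways of breaking ties. For integers $q\ge1$ put
$$x_q=1-\frac1q,\qquad y_q=\Big(\frac q{q-1}\Big)^{q-1}\quad(y_1=1),\qquad \lambda_q=\frac{x_q}{y_q}=\Big(1-\frac1q\Big)^q .$$
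All three sequences are strictly increasing. Extend the first two to functions $x(c)$ and $y(c)$ of a real $c\ge1$ by linear interpolation, and define
$$R(c)=1-\frac{x(c)}{y(c)} .$$
The function $R$ decreases strictly from $1$ towards $1-1/e$. For example, $R(c)=\frac{c+1}{2c}$ on $[1,2]$ and $R(c)=\frac{c+16}{3c+18}$ on $[2,3]$. Our main result is the following.

**Theorem 1**

*(a) Let $c\ge1$ be real. If an optimal solution $\mathcal A$ covers at most $ck$ elements, then $w(\mathcal G)\ge R(\min\{c,k\})\,w(\mathcal A)$. In particular, $\rho(n,k)\ge R(\min\{n/k,k\})$ for all $n\ge k$.*

*(b) Let $k\le n\le k^2$ and $r=\lfloor n/k\rfloor$. Then $\rho(n,k)\le R(n/k)+2/k$. If $r$ divides $n-k$ and $r+1$ divides $n+k$, then $\rho(n,k)=R(n/k)$.* □

Thus the classical ratio $1-(1-1/k)^k=R(k)$ is the worst case if and only if $n\ge k^2$. For all $n\ge k$ we obtain
$$\rho(n,k)=1-\frac1e+\Theta\Big(\frac kn+\frac1k\Big),$$
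and $\rho(\lfloor ck\rfloor,k)\to R(c)$ for every real $c\ge1$.

At integer $c$ the constant is the one in [BKL12], but here no individual set is restricted. For instance, $k$ disjoint pairs together with one set that meets every pair in one element have covering multiplicity $k$, yet Theorem 1 applies with $c=2$.

We prove Theorem 1 in Sections 2 and 3, using a concave potential on the uncovered weights of the optimal sets. In Section 4, another potential gives the ratio $0.64$ for pseudo-disks, for all $n$ and $k$. Section 5 sharpens both bounds for identical rectangles, as asked for in [DJS93]. Section 6 lists what remains open.

## 2 Proof of Theorem 1(a)

Write $G_i'=G_i-\bigcup_{l<i}G_l$ and $g_i=w(G_i')$, so that $g_1\ge\dots\ge g_k$. Let $P_1,\dots,P_k$ be disjoint, possibly empty sets, each contained in a member of $\mathcal F$. We call them *parts* and denote their union by $P$. Put
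$$b_{ij}=w\Big(P_j-\bigcup_{l<i}G_l\Big),\qquad w_{ij}=w(G_i'\cap P_j),\qquad \gamma_i=w(G_i'-P).$$
Then $g_i=\gamma_i+\sum_jw_{ij}$, and the greedy rule gives $b_{ij}\le g_i$. If $g_k=0$, then every $b_{kj}$ vanishes and $w(\mathcal G)\ge w(P)$. In all our lower bounds we may therefore scale the weights so that $g_k=1$.

A *potential* is a concave, non-decreasing function $\Psi$ on $[0,\infty)$ with $\Psi(a)=a-1$ for $0\le a\le1$. Its slopes lie in $[0,1]$, and $\Psi(a)\le a-1$ everywhere. For $i<k$ define
$$\Delta_i=\gamma_i+\sum_{j=1}^k\big[\Psi(b_{ij})-\Psi(b_{ij}-w_{ij})\big].$$
Every term is non-negative. Since $b_{ij}\le g_i$, concavity gives
$$\Psi(b_{ij})-\Psi(b_{ij}-w_{ij})\ \ge\ \Psi(g_i)-\Psi(g_i-w_{ij}).\tag{1}$$

We begin with two lemmas that hold for every potential.

**Lemma 1** $\displaystyle w(P)-w(\mathcal G)=\sum_{j=1}^k\Psi(w(P_j))+\sum_{i<k}(1-\Delta_i)$.

**Proof** Let $\Gamma=\sum_{i<k}\gamma_i$ and $B=\sum_jb_{kj}$. As $b_{kj}\le1$, we have $\sum_j\Psi(b_{kj})=B-k$. Telescoping gives
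$$\sum_{i<k}\Delta_i=\Gamma+\sum_j\Psi(w(P_j))-B+k.$$
The right side of the lemma is therefore $B-\Gamma-1$. So is the left side, because the first $k-1$ steps gain $\Gamma+w(P)-B$ and the last step gains $1$. □

**Lemma 2** *Let $i<k$ and let $s\ge1$ be an integer. If at most $s$ indices $j$ satisfy both $w_{ij}>0$ and $b_{ij}>1$, then $\Delta_i\ge s\,[\Psi(g_i)-\Psi(x_sg_i)]$.*

**Proof** Every other index $j$ contributes exactly $w_{ij}$ to $\Delta_i$. Let $\gamma$ be the sum of these contributions and $\gamma_i$. The remaining $w_{ij}$, padded with zeros to a list of length $s$, add up to $g_i-\gamma$. By (1) and Jensen's inequality,
$$\Delta_i\ge\gamma+s\,[\Psi(g_i)-\Psi(x_sg_i+\gamma/s)].$$
Finally, $\Psi(x_sg_i+\gamma/s)\le\Psi(x_sg_i)+\gamma/s$. □

### An inequality for integer sequences

For a finite, possibly empty sequence $\sigma=(s_1,s_2,\dots)$ of integers $s_l\ge2$, let $|\sigma|$ be its length and put
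$$H(\sigma)=\sum_l\frac1{s_l},\qquad \Pi(\sigma)=\prod_l\frac{s_l}{s_l-1}.$$
One may think of $\sigma$ as the history of a part that loses a fraction $1/s_l$ of its remaining weight the $l$th time it is hit. The next lemma identifies the two extreme histories, and it is responsible for the form of $R$.

**Lemma 3** *Let $r\ge1$ be an integer and let $\lambda\in[\lambda_r,\lambda_{r+1}]$ be positive. Put $v_q=x_q-\lambda y_q$ and $\theta=v_{r+1}-v_r$. Then $\theta\ge0$, and every $\sigma$ satisfies*
$$H(\sigma)-\lambda\Pi(\sigma)\le v_r+\theta\,(|\sigma|+1-r).\tag{2}$$

**Proof** We have $v_r\le0\le v_{r+1}$, so $\theta\ge0$. Denote the left side of (2) by $V(\sigma)$.

Suppose that $r=1$. Then $\lambda\le\frac14$, $v_1=-\lambda$ and $\theta=\frac12-\lambda$. For $s\ge2$,
$$\theta-\Big(\frac1s-\frac\lambda{s-1}\Big)=(s-2)\Big(\frac1{2s}-\frac\lambda{s-1}\Big)\ge0.$$
Together with $\Pi(\sigma)\ge1+\sum_l\frac1{s_l-1}$, this gives (2).

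Now let $r\ge2$. For $q\in\{r,r+1\}$, monotonicity gives
$$x_r=\lambda_ry_r\le\lambda y_q\le\lambda_{r+1}y_{r+1}=x_{r+1}.\tag{3}$$

*Case 1: $|\sigma|=q-1$ with $q\in\{r,r+1\}$.*

The right side of (2) is $v_q$, which is the value of $V$ on the sequence $(q,\dots,q)$. It suffices to show that, in any other sequence of this length, some entry can be moved one unit towards $q$ without decreasing $V$.

Let $Y=\lambda\Pi(\sigma)$. Raising an entry $s<q$ by one changes $V$ by $(Y-x_{s+1})/s^2$, which is non-negative if $Y\ge x_q$. Lowering an entry $s>q$ by one changes $V$ by $(x_{s-1}-Y)/(s(s-2))$, which is non-negative if $Y\le x_q$. If there are entries on both sides of $q$, one of these moves applies. Otherwise we use (3):

- If all entries are at most $q$ and one is smaller, then $Y\ge\lambda y_qx_q/x_{q-1}\ge x_q$.
- If all entries are at least $q$ and one is larger, then $Y\le\lambda y_qx_q/x_{q+1}\le x_q$.

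So a suitable move always exists.

*Case 2: $|\sigma|+1\notin\{r,r+1\}$.*

Let $f(t)=t-1-t\lambda^{1/t}$. The $|\sigma|+1$ numbers $x_{s_1},x_{s_2},\dots,\lambda\Pi(\sigma)$ have product $\lambda$ and sum $|\sigma|-V(\sigma)$. By the arithmetic–geometric mean inequality,
$$V(\sigma)\le f(|\sigma|+1).\tag{4}$$
Put $\delta(t)=f(t)-v_r-\theta(t-r)$. We must show that $\delta(t)\le0$ at all positive integers other than $r$ and $r+1$.

Let $L=-\ln\lambda$. Since $\frac14\le\lambda<\frac1e$, we have $1<L<2$. Also $\delta''(t)=-L^2e^{-L/t}/t^3$, so $\delta$ is concave. Applying (4) to the constant sequences of Case 1 shows that $\delta(r),\delta(r+1)\ge0$. We claim that
$$\delta(q-1)+\delta(q+1)\le0\qquad\text{for }q\in\{r,r+1\}.\tag{5}$$
This gives $\delta(r-1)\le0$ and $\delta(r+2)\le0$, and concavity then completes the proof.

The left side of (5) equals $2\delta(q)-K_q$, where
$$K_q=\int_{-1}^1(1-|h|)\,|\delta''(q+h)|\,dh .$$
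For $t\ge1$, the expression $L^2e^{-L/t}$ increases with $L$ on $[1,2]$. It is therefore at least $e^{-1/(q-1)}$ when $t\ge q-1$. Using the convexity of $t^{-3}$, we get
$$K_q\ge\frac{e^{-1/(q-1)}}{q^3}\ge\frac{0.6}{(r+1)^3}.\tag{6}$$
The last step uses $e^{-1/2}>0.6$ if $q\ge3$, and $e^{-1}/8>0.6/27$ if $q=2$.

Next let $\eta=\ln(\lambda/\lambda_q)$, so that $\lambda^{1/q}=x_qe^{\eta/q}$ and $\lambda y_q=x_qe^\eta$. Then
$$\delta(q)=x_q\big(e^\eta-1-q(e^{\eta/q}-1)\big)\le x_q(e^\eta-1-\eta)\le\frac{\eta^2}2\max\{x_q,\lambda y_q\}.$$
By (3), $2\delta(q)\le x_{r+1}\ln^2(\lambda_{r+1}/\lambda_r)$. For $r=2$ this is $\frac23\ln^2\frac{32}{27}<0.02<0.6/27$. For $r\ge3$ we have
$$\ln\frac{\lambda_{r+1}}{\lambda_r}=\sum_{j\ge1}\frac{r^{-j}-(r+1)^{-j}}{j+1}\le\frac1{2r(r-1)},$$
and hence
$$2\delta(q)\le\frac1{4r^2(r-1)^2}\le\frac{0.6}{(r+1)^3}.$$
Here we used $(r+1)^2\le4(r-1)^2$ and $r+1\le0.6\,r^2$. In both cases (6) yields (5). □

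### Proof of $w(\mathcal G)\ge R(\min\{c,k\})\,w(\mathcal A)$

Let $P$ be the union of $\mathcal A$. If $|P|\ge k$, assign each element of $P$ to one optimal set containing it, discard the empty classes, and split classes until there are exactly $k$ non-empty parts. If $|P|<k$, use singletons and empty sets as the parts.

Call a pair $(i,j)$ with $i<k$ a *cut* if $0<w_{ij}<b_{ij}$. A cut removes an element of $P_j$ and leaves another uncovered. So a non-empty part is cut at most $\min\{|P_j|,k\}-1$ times. After replacing $c$ by $\min\{c,k\}$, there are thus at most $(c-1)k$ cuts.

We show that this bound on the number of cuts implies $w(\mathcal G)\ge R(c)\,w(P)$. By continuity we may assume $c>1$. Let $r=\lfloor c\rfloor$ and $\lambda=x(c)/y(c)\in[\lambda_r,\lambda_{r+1}]$, and take $v_r$ and $\theta$ from Lemma 3. Define
$$M(\tau)=\sup_\sigma\big[H(\sigma)-\theta|\sigma|-\tau\Pi(\sigma)\big],\qquad \Psi(a)=\inf_{0<\tau\le1}\big[\tau a+M(\tau)\big].$$
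Since $H(\sigma)\le\ln\Pi(\sigma)$, the value $M(\tau)$ is finite for $\tau>0$, and $M(1)\le-1$. The empty sequence gives $M(\tau)\ge-\tau$. Hence $\Psi(a)=a-1$ on $[0,1]$. As an infimum of increasing affine functions, $\Psi$ is concave and non-decreasing, so it is a potential.

We claim that for every $g\ge1$ and every integer $s\ge1$,
$$\Psi(g)\ge\Psi(x_sg)+\frac1s-\theta.\tag{7}$$
Fix $\tau\in(0,1]$. If $\tau\le x_s$, then $s\ge2$, and appending $s$ to a sequence shows that $M(\tau)\ge M(\tau/x_s)+\frac1s-\theta$. Thus
$$\tau g+M(\tau)\ge\frac\tau{x_s}\,x_sg+M\Big(\frac\tau{x_s}\Big)+\frac1s-\theta\ge\Psi(x_sg)+\frac1s-\theta .$$
If $\tau>x_s$, then
$$\tau g+M(\tau)\ge\tau(g-1)\ge x_s(g-1)=x_sg-1+\frac1s\ge\Psi(x_sg)+\frac1s .$$
Taking the infimum over $\tau$ proves (7).

Let step $i<k$ make $s_i$ cuts. We show that $\Delta_i\ge1-\theta s_i$. If some $j$ has $w_{ij}=b_{ij}>1$, its term in $\Delta_i$ is already at least $\Psi(1)-\Psi(0)=1$. Otherwise every $j$ with $w_{ij}>0$ and $b_{ij}>1$ gives a cut. Then $\Delta_i=g_i\ge1$ if $s_i=0$, and Lemma 2 with (7) gives the bound if $s_i\ge1$.

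Finally, $\Psi(a)\le\lambda a+M(\lambda)$, and Lemma 3 says that $M(\lambda)\le v_r+\theta(1-r)$. By Lemma 1,
$$\begin{aligned}
w(P)-w(\mathcal G)&\le\lambda w(P)+kM(\lambda)+\theta(c-1)k\\
&\le\lambda w(P)+k\,[v_r+\theta(c-r)]\\
&=\lambda w(P)+k\,[x(c)-\lambda y(c)]\\
&=\lambda w(P).
\end{aligned}$$
Since $1-\lambda=R(c)$, Theorem 1(a) follows.

## 3 Proof of Theorem 1(b)

We combine small copies of the classical row-and-column example, a version of which appears in [DJS93]. The copies are scaled so that they all end with the same greedy gain.

A *block of order* $q\ge2$ is a $q\times q$ array of elements with rows numbered $0,\dots,q-1$. Let $\beta=q/(q-1)$. Elements of row $0$ have weight $1$, and elements of row $l\ge1$ have weight $\beta^l/q$. The sets are the $q$ columns and the rows $1,\dots,q-1$. A block of order $1$ is a single element of weight $1$, which forms a column.

Row $l\ge1$ has weight $\beta^l$. The portion of a column lying in rows $0,\dots,l$ has weight
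$$1+\frac1q\sum_{h=1}^l\beta^h=\beta^l.\tag{8}$$
In particular, a block of order $q$ has total weight $qy_q$.

Take $t$ disjoint blocks whose orders add up to $k$. The $k$ columns cover everything. By (8), the greedy algorithm may first take all $k-t$ row sets, in non-increasing order of weight. Each of its last $t$ steps then gains $1$, so it leaves weight $k-t$ uncovered.

Let $c=n/k$, $k_r=(r+1)k-n$ and $k_{r+1}=n-rk$. Then $k_r+k_{r+1}=k$ and $rk_r+(r+1)k_{r+1}=n$. For each $q\in\{r,r+1\}$, use $\lfloor k_q/q\rfloor$ blocks of order $q$, and one block of order $k_q\bmod q$ if this remainder is non-zero. The instance has at most $n$ elements, and
$$w(\mathcal A)\le k_ry_r+k_{r+1}y_{r+1}=k\,y(c),\qquad k-t\ge k_rx_r+k_{r+1}x_{r+1}-2=k\,x(c)-2 .$$
Since $y(c)\ge1$, the ratio is at most $R(c)+2/k$.

The divisibility conditions in the theorem say precisely that both remainders vanish. In that case $w(\mathcal A)=k\,y(c)$ and $k-t=k\,x(c)$, so the ratio is $R(c)$, matching part (a). This proves Theorem 1(b).

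Ties are not essential here. If the weights in each row $0$ are lowered to $1-\epsilon$, every greedy run takes the rows first, and the ratio tends to the same value as $\epsilon\to0$.

## 4 Performance bound of the greedy algorithm for pseudo-disks

Say that $\mathcal F$ has the *planar exchange property* if, for any two disjoint subfamilies $\mathcal X$ and $\mathcal Y$, there is a planar bipartite graph with sides $\mathcal X$ and $\mathcal Y$ such that every element covered by both subfamilies lies in both ends of some edge. This property comes from the analysis of local search [MR10, CDRS18].

Raman and Ray [RR18] proved that, for a finite point set and a finite family of connected non-piercing regions in the plane, there is a planar graph on the regions in which the regions containing any one of the points induce a connected subgraph. Keeping only the edges between $\mathcal X$ and $\mathcal Y$ gives the exchange property. It therefore holds for pseudo-disks, and in particular for disks of arbitrary radii and for axes-parallel squares of arbitrary sizes.

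Other algorithms are known to beat $1-1/e$ on such families. Local search gives an approximation scheme [CDRS18]. A combination of LP rounding and two greedy variants gives $1-1/e+\Omega(1)$ on a wider class [BCM26]. We show that the unmodified greedy algorithm also beats $1-1/e$.

**Theorem 2** *If $\mathcal F$ has the planar exchange property, then $w(\mathcal G)\ge0.64\,w(\mathcal A)$ for all $n$ and $k$.*

The difficulty is that the exchange graph may account for an element through a greedy set other than the first one that covers it. We show that, among steps with similar gains, such elements carry only a limited share of the weight.

**Proof** Normalize $g_k=1$ as in Section 2. The greedy sets are then distinct. Let
$$T=1.034,\qquad\kappa=0.954,\qquad\lambda=0.36,\qquad\theta=0.0032.$$
Let $\Psi$ be the potential with $\Psi'(a)=1/a$ for $1<a<T$ and $\Psi'(a)=\max\{\kappa/a,\lambda\}$ for $a>T$. The function $\Psi(a)-\lambda a$ attains its maximum at $a=\kappa/\lambda$, so
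$$\Psi(a)-\lambda a\le\ln T+\kappa\ln\frac\kappa{\lambda T}-\kappa<-0.022<-6\theta .\tag{9}$$

For $t=1,2,3$, define the *window*
$$W_t=\{i<k:\ Te^{(t-1)/3}<g_i\le Te^{t/3}\}.$$
Each window consists of consecutive steps. For $i\in W_t$, call an element of $G_i'$ *hidden* if it also lies in some $G_l$ with $l\in W_t$ and $l>i$. Let $z_ig_i$ be the total weight of the hidden elements of $G_i'$.

*Hidden weight.* We use the telescoping estimate familiar from [Chv79]. Fix $l\in W_t$, and for $i\le l$ let $\beta_i$ be the uncovered weight of $G_l$ just before step $i$. Then $g_l=\beta_l\le\beta_i\le g_i$, so
$$\sum_{i\in W_t,\ i<l}\frac{w(G_i'\cap G_l)}{g_i}\le\sum_{i\in W_t,\ i<l}\frac{\beta_i-\beta_{i+1}}{\beta_i}\le\sum_{i\in W_t,\ i<l}\ln\frac{\beta_i}{\beta_{i+1}}\le\frac13 .$$
Summing over $l$ gives
$$\sum_{i\in W_t}z_i\le|W_t|/3.\tag{10}$$

*The parts.* For each $t$, take an exchange graph for $\mathcal X=\{G_i:i\in W_t\}-\mathcal A$ and $\mathcal Y=\mathcal A$. For $i\in W_t$, proceed as follows.

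- If $G_i=A_j$ for some $j$, put all of $G_i'$ into $P_j$ and let $N_i=\{j\}$.
- Otherwise let $N_i$ be the set of indices of the neighbors of $G_i$. A non-hidden element of $G_i'$ lies in no other member of $\mathcal X$. If it is covered by $\mathcal A$, it therefore lies in some $A_j$ with $j\in N_i$. Put it into one such $P_j$.

Put each remaining element covered by $\mathcal A$ into any $P_j$ for which $A_j$ contains it. Parts with $j\notin N_i$ receive only hidden elements of $G_i'$. A bipartite planar graph has at most twice as many edges as vertices, so
$$\sum_{i\in W_t}|N_i|\le2|W_t|+2k.\tag{11}$$

*Steps outside the windows.* Here $g_i\le T$ or $g_i>Te>1/\lambda$. In either case $\Psi'\ge1/g_i$ on $(0,g_i)$, and (1) gives $\Delta_i\ge1$.

*Steps inside a window.* Write $g=g_i>T$. Since $\Psi'(a)\ge\min\{1,\kappa/a\}$, for $0\le\omega\le g$ we have
$$\Psi(g)-\Psi(g-\omega)\ge\frac{\kappa\omega}g.$$
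Moreover, $\Psi'(a)\ge T/g$ for $a\le\kappa g/T$. Hence
$$\Psi(g)-\Psi(g-\omega)\ge\frac{T\omega}g-\int_{\kappa g/T}^g\Big(\frac Tg-\frac\kappa a\Big)da\ge\frac{T\omega}g-\theta,$$
because the integral equals $T-\kappa-\kappa\ln(T/\kappa)=0.00317\ldots$. In (1), use the second estimate for $j\in N_i$ and the first for all other $j$. As $\gamma_i\ge T\gamma_i/g$, this gives
$$\Delta_i\ge T-(T-\kappa)z_i-\theta|N_i|.$$

By (10) and (11),
$$\sum_{i\in W_t}(1-\Delta_i)\le|W_t|\Big(1-T+\frac{T-\kappa}3+2\theta\Big)+2\theta k\le2\theta k.$$
Thus $\sum_{i<k}(1-\Delta_i)\le6\theta k$. Lemma 1 and (9) now give $w(\mathcal A)-w(\mathcal G)\le0.36\,w(\mathcal A)$. □

## 5 The k-rectangle-cover problem

Now let the elements be weighted points in $\mathbb R^d$, and let $\mathcal F$ consist of the subsets cut out by all translates of one closed, axes-parallel box. After scaling the axes, the boxes are unit cubes.

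For $d=2$, the examples in [DJS93] have ratio about $3/4$, and that paper asks for sharper bounds on the greedy algorithm. The planar problem has approximation schemes [JLW+18]. For the greedy algorithm, the ratio is $3/4$ for covering with intervals [HC21], but no better than $1-1/e$ for rectangles of arbitrary shapes [BKL12].

**Theorem 3** *Consider covering points in $\mathbb R^d$ with $k$ freely placed translates of a closed, axes-parallel box.*

*(a) The greedy algorithm covers at least $R(3^d)$ times the optimal weight. It also covers at least $R(2^d)$ times the weight covered by any $k$ pairwise disjoint translates.*

*(b) For every $d$, every $\epsilon>0$ and all sufficiently large $k$, there is an instance on which every greedy run covers at most $R(2^d)+\epsilon$ times the weight covered by some $k$ pairwise disjoint translates.*

In the plane, the worst-case ratio thus lies between $R(9)>0.6535$ and $R(4)+o(1)$, where $R(4)=175/256<0.6836$. Against disjoint placements, the constant $R(2^d)$ is best possible in every dimension. Part (b) also shows that the constant in Theorem 2 cannot be raised above $175/256$.

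**Proof of (a)** Suppose that each greedy set meets at most $r$ parts, where $r\ge2$. Then $w(\mathcal G)\ge R(r)\,w(P)$. This is the multiplicity bound of [BKL12], and we include a short derivation of the form we need. The function
$$\Psi(a)=\min_{t=0,1,2,\dots}\Big(x_r^ta-1+\frac tr\Big)$$
is a potential, because $x_r^t\ge1-t/r$. For $g\ge1$ it satisfies $\Psi(g)\ge\Psi(x_rg)+1/r$: for the terms with $t\ge1$ shift the index, and for $t=0$ use $g-1\ge x_rg-1+1/r$. So $\Delta_i\ge1$ by Lemma 2. Taking $t=r$ gives $\Psi(a)\le\lambda_ra$, and Lemma 1 yields the bound.

Cover the points of an optimal solution with as few unit cubes as possible, and form the parts from this cover. The cubes of the cover that meet a given unit cube all lie in the concentric cube of side $3$, which is a union of $3^d$ unit cubes. By minimality there are at most $3^d$ of them. This proves the first statement.

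For the second, note that a unit cube meeting another contains one of its corners. So a greedy cube meets at most $2^d$ pairwise disjoint unit cubes. □

**Proof of (b)** Let $r=2^d$, $x=1-1/r$ and $0<\eta<x^r$. Let $N$ be the largest integer with $(2N)^d\le k$. Number the $r$ classes of $\mathbb Z^d$ modulo $2$ by $0,\dots,r-1$, and let $\varphi(z)$ be the number of the class of $z$. We place two kinds of points.

- For $z\in\{0,\dots,2N-1\}^d$, let $D_z=2z+[-1,0]^d$. Place a point of weight $x^{\varphi(z)}/r$ at each corner of $D_z$. We say that $D_z$ and its corners have *phase* $\varphi(z)$.
- For $z\in\{0,\dots,2N-2\}^d$, let $O_z=2z+[0,1]^d$. Place a point of weight $x^r-\eta$ at the center of $O_z$.

For $u\in\{0,1\}^d$, the corner $2z+u$ of $O_z$ is a corner of $D_{z+u}$. Thus $O_z$ has one corner of each phase. Its center and its corners of phase at least $l$ have total weight
$$x^r-\eta+\frac1r\sum_{h=l}^{r-1}x^h=x^l-\eta.\tag{12}$$
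The cubes $O_z$ are pairwise disjoint, there are fewer than $k$ of them, and they cover weight $(2N-1)^d(1-\eta)$.

We claim that the greedy algorithm begins by taking all the $D_z$, in order of phase. Suppose that it has done so up to some step, and let $l$ be the least phase of a remaining $D_z$. That cube gains $x^l$.

A unit cube containing the center of some $O_z$ contains no input point outside $O_z$. By (12), it gains at most $x^l-\eta$. Any other unit cube contains at most $r$ input points, and each uncovered one weighs at most $x^l/r$. To gain $x^l$, it must be a lattice cube all of whose corners are uncovered points of phase $l$. Two adjacent lattice points in different cubes $D_z$ have different phases, so such a cube is itself a remaining $D_z$ of phase $l$. This proves the claim.

There are $N^d$ cubes of each phase, and no step gains more than $1$. Hence
$$w(\mathcal G)\le N^d\sum_{l=0}^{r-1}x^l+k-(2N)^d=(2N)^dR(r)+k-(2N)^d .$$
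As $k\to\infty$, both $(2N)^d/k$ and $(2N-1)^d/k$ tend to $1$. Choosing $\eta$ small completes the proof. □

## 6 Conclusion

We have determined the worst-case ratio of the greedy algorithm in terms of $n$ and $k$. The answer is exact under two divisibility conditions, exact in the limit for every fixed value of $n/k$, and within $2/k$ in all cases. We have also shown that the greedy algorithm stays a constant above $1-1/e$ for pseudo-disks and for identical rectangles.

Three questions remain. (i) Is there a simple formula for $\rho(n,k)$ when the divisibility conditions fail? (ii) For identical rectangles that may overlap, where in $[R(9),R(4)]$ does the worst-case ratio lie? (iii) What is the best constant in Theorem 2?
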